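# Existence of Exact Control Potentials for Matrix and Tensor Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which factorization losses admit an exact control, that is, a potential that makes the sublevel sets compact and creates no critical point at any positive weight. Balancing potentials do this for fully observed nonnegative models. We prove that an exact control restricts the topology of the sublevel sets of the original loss, and we use Smith theory to show that overparameterization does not remove the obstruction. For Gaussian $n\times n\times2$ data, with probability at least $1-e^{-\Omega(n^2)}$, the real canonical polyadic (CP) loss has no exact control at any rank $R\ge n$. This holds even if the control depends on the data, and although the data are fitted exactly for $R\ge n+1$. We characterize the observation patterns for which nonnegative CP decomposition can be controlled, and show that a quartic balancing potential works whenever any data-independent potential does. We also classify real tensor networks and matrix completion problems. Finally, we construct exact controls for any number of generic linear measurements.

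**Key words.** control potential, exact penalty, scale degeneracy, tensor decomposition, matrix completion, Smith theory

**AMS subject classifications.** 90C26, 15A69, 14P10

## 1. Introduction

This paper studies least-squares factorization problems of the form
$$
\min_{x\in\mathcal E}\ H_X(x)=\tfrac12\|Z(x)-X\|^2, \tag{1}
$$
where $Z$ is a polynomial reconstruction map and $X$ is a real data array. The model is *signed* if $\mathcal E=\mathbb R^d$ and *nonnegative* if $\mathcal E=\mathbb R^d_+$. Rescaling the factors preserves $Z$, so the sublevel sets of $H_X$ are unbounded.

Convergence theorems for block proximal methods usually assume bounded iterates [2]. Josz, Lai and Li [3] remove this assumption for nonnegative matrix factorization with small steps. Josz and Li [4] bound the gradient trajectories of matrix sensing when the measurement map is bounded below on low-rank matrices. Yang [1] adds a control potential to the block updates. For nonnegative CP and Tucker models, the quartic balancing controls in [1] give compact sublevel sets, and the limits are critical for the original loss. Such potentials are also used in matrix sensing [5]. They are squared norms of moment maps [6], which underlie canonical forms of tensor networks [7].

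A separate literature studies whether Eq. (1) has a minimizer. It does for fully observed nonnegative CP models [8]. It may not for signed CP models [9, 10], tensor networks with cycles [11, 12], or matrices with missing entries [13, 14]. Closedness of nonnegative monomial models is studied in [15].

However, these results do not determine which models can be controlled. Once the rank is large enough, every array is fitted exactly and nonexistence of minimizers is no obstacle. Moreover, the failure of a balancing potential says nothing about other potentials, which may break the symmetries of the model or depend on the data.

To settle this question, we study the sublevel sets of the original loss. Two earlier ideas are related to our approach: proper auxiliary functions exclude topological changes at infinity in singularity theory [16], and critical points of a small model embed in larger models [17]. We show that a *missing* minimizer of a small model obstructs every exact control of every larger model.

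### 1.1. Contributions

The paper establishes four groups of results.

(1) If a loss has an exact control, it attains its infimum on the fixed set of every finite $p$-group of linear symmetries. The control need not share these symmetries (Theorems 1 and 2).

(2) Signed CP models of order at least three cannot be controlled at any rank $R\ge2$. For $n\times n\times2$ tensors and $R\ge n$, the failure occurs with probability tending to one (Theorem 3). The proof includes an unconditional version of a theorem that Stegeman [10] obtained under a conjecture. A signed tensor network with all dimensions at least two can be controlled exactly when its graph is a tree (Theorem 4).

(3) Nonnegative CP decomposition with missing entries can be controlled exactly when the pattern satisfies one polyhedral identity, which does not depend on the rank (Theorem 5). For matrices, signed or nonnegative, the pattern must consist of fully observed blocks that share no rows or columns (Theorem 6).

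(4) A model controlled by balancing remains controllable under any number of generic linear measurements, with no isometry or injectivity assumption (Theorem 7).

## 2. Notation and preliminaries

In this section, we fix the notation and recall the standard results used later. All norms are Euclidean, and all sublevel sets are taken inside $\mathcal E$.

| Notation | Definition |
|---|---|
| $N_{\mathcal E},\ P_{\mathcal E}$ | The normal cone of $\mathcal E$ and the projection onto it |
| $[t]_+$ | $\max\{t,0\}$ |
| $x\circ y$ | The entrywise product |
| $\mathbb D^q$ | The closed $q$-dimensional ball, with $\partial\mathbb D^0=\varnothing$ |
| $T^\Gamma$ | The points of $T$ fixed by a group $\Gamma$ |

### 2.1. Critical points

A point $x\in\mathcal E$ is *critical* for a $C^1$ function $f$ if $\nabla f(x)+\nu=0$ for some $\nu\in N_{\mathcal E}(x)$. In a signed model $\nu=0$. In a nonnegative model $\nu\le0$ and $\nu\circ x=0$.

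A critical point is an ordinary critical point of $f$ on the relatively open face of $\mathcal E$ containing it. Sard's theorem and its semialgebraic version [18], applied to each face, give the following.

**Proposition 1.** *The set of critical values of $f$ has measure zero if $f$ is $C^\infty$. It is finite if $f$ is $C^1$ and semialgebraic.*

### 2.2. Preliminaries from topology

**Proposition 2.** *Let $T\subset\mathbb R^d$ be a locally compact semialgebraic set, and let $F$ be a semialgebraic subset closed in $T$.*

*(i) $F$ is a strong deformation retract of a neighborhood in $T$.*

*(ii) Suppose that every continuous map $(\mathbb D^q,\partial\mathbb D^q)\to(T,F)$, $q\ge0$, is homotopic relative to $\partial\mathbb D^q$ to a map into $F$. Then $F$ is a deformation retract of $T$.*

*(iii) Let a finite $p$-group $\Gamma$ act linearly and preserve $T$ and $F$. If $\mathrm H^*(T,F;\mathbb Z/p)=0$, then $\mathrm H^*(T^\Gamma,F^\Gamma;\mathbb Z/p)=0$.*

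Parts (i) and (ii) follow from triangulation [19] and the compression lemma [20, Lemma 4.6]. Part (iii) is Smith's theorem for groups of order $p$ [21, Chapter III, Section 7]. It extends to $p$-groups by induction, using a central subgroup of order $p$.

## 3. Problem formulation and balancing controls

In this section, we define exact controls and describe the balancing construction.

### 3.1. Exact controls

**Definition 1.** Let $H:\mathbb R^d\to[0,\infty)$ be $C^1$ and semialgebraic. Let $C:\mathbb R^d\to[0,\infty)$ be either $C^\infty$, or $C^1$ and semialgebraic. We call $C$ an *exact control* for $H$ if:

- **(E1)** the sublevel sets of $H+C$ are compact;
- **(E2)** for every $\mu>0$, each critical point of $H+\mu C$ is critical for $H$.

The model $(Z,\mathcal E)$ is *controllable* if one $C$ is an exact control for $H_X$ for all $X$.

**Remark 1.** For a control that serves all data, it suffices to require (E2) at $\mu=1$. Indeed, $\nabla H_X(x)/\mu=\nabla H_{X'}(x)$ with $X'=Z(x)-(Z(x)-X)/\mu$. For fixed data, one weight would be a vacuous requirement. If $x^*$ is a minimizer, then $C=a(1+\|x-x^*\|^2)^k-H_X$, with $a$ and $k$ large, simply cancels the loss.

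**Remark 2.** The ordinary controls of [1] satisfy (E1) and (E2). Conversely, let $C$ be a semialgebraic exact control with locally Lipschitz gradient. Then conditions (C1) and (C2) of [1] hold, and backtracking gives (C3). The finite-length proof in [1] uses only these three conditions. Hence the method of [1] converges from every feasible point, and by (E2) its limit is critical for $H_X$.

**Lemma 1.** *If the model is controllable and $K$ is a nonempty compact box, then $H_K=\frac12\operatorname{dist}(Z(\cdot),K)^2$ has an exact control.*

*Proof.* The function $H_K$ is $C^1$ and semialgebraic. Let $C$ serve all data. On a sublevel set of $H_K+C$, both $Z$ and $C$ are bounded, so (E1) follows from (E1) for $X=0$. Also $\nabla H_K(x)=\nabla H_X(x)$, where $X$ is the projection of $Z(x)$ onto $K$. This gives (E2). ∎

### 3.2. Balancing controls

Let $Z$ be homogeneous of degree $N\ge1$. Let $S_1,\dots,S_q$ be symmetric matrices with $e^{tS_l}\mathcal E=\mathcal E$ and $Z(e^{tS_l}x)=Z(x)$ for all real $t$. Define
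$$
B(x)=\tfrac14\sum_l\langle x,S_lx\rangle^2,\qquad \nabla B(x)=\sum_l\langle x,S_lx\rangle S_lx. \tag{2}
$$
The curves $e^{tS_l}x$ are feasible for both signs of $t$ and preserve $Z$. Together with Euler's identity, this gives
$$
DZ(x)\nabla B(x)=0,\qquad \langle\nu,\nabla B(x)\rangle=0\quad(\nu\in N_{\mathcal E}(x)),\qquad \langle x,\nabla B(x)\rangle=4B(x). \tag{3}
$$

The next lemma is an abstract form of the argument in [1].

**Lemma 2.** *Suppose that*
$$
x\in\mathcal E,\quad Z(x)=0,\quad B(x)=0\quad\Longrightarrow\quad x=0. \tag{4}
$$
*Then $B$ is an exact control for every $H_X$.*

*Proof.* The function $\|Z\|^2+B$ has a positive minimum $a$ on the unit vectors of $\mathcal E$. By homogeneity it is at least $a\|x\|^2$ for $\|x\|\ge1$, which gives (E1). Pairing $\nabla H_X+\mu\nabla B+\nu=0$ with $\nabla B$ and using Eq. (3) gives $\nabla B=0$. This proves (E2). ∎

## 4. Obstruction analysis

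In this section, we derive two necessary conditions for an exact control. Both concern only the original loss.

### 4.1. Deformation of the original sublevel sets

**Theorem 1 (Sublevel deformation).** *Suppose that $H$ has an exact control. For every $c\in\mathbb R$ and all sufficiently small $\varepsilon>0$, the set $F=\{H\le c\}$ is a deformation retract of $T=\{H<c+\varepsilon\}$. In particular, $T$ is empty if $F$ is empty.*

*Proof.* By Proposition 1, we may assume that $(c,c+\varepsilon)$ contains no critical value of $H$. Fix a continuous map $g:(\mathbb D^q,\partial\mathbb D^q)\to(T,F)$. We verify the hypothesis of Proposition 2(ii).

(i) Put $h=[H-c]_+^2$, so that $T=\{h<\varepsilon^2\}$. Let $h_0$ and $C_0$ be the maxima of $h$ and $C$ on the image of $g$, and choose $\tau\in(h_0,\varepsilon^2)$. By Proposition 1, there is a noncritical value $M>C_0$ of $C$ with $h_0+\tau C_0/M<\tau$. For $0<\mu\le\mu_0:=\tau/M$, define
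$$
\Phi_\mu=h+\mu C,\qquad L_\mu=\{\Phi_\mu\le\mu M\}=\{h\le\mu(M-C)\}.
$$
By (E1), each $\Phi_\mu$ has compact sublevel sets. The sets $L_\mu$ are compact subsets of $T$. They decrease as $\mu\downarrow0$, and their intersection lies in $F$.

Call $\mu$ *reachable* if $g$ is homotopic in $T$, relative to $\partial\mathbb D^q$, to a map into $L_\mu$. The value $\mu_0$ is reachable. Let $\mu_*$ be the infimum of the reachable values. Suppose that $\mu_*>0$, and write $\Phi=\Phi_{\mu_*}$ and $\ell=\mu_*M<\varepsilon^2$.

(ii) We claim that $\Phi$ has no critical point $x$ with $\Phi(x)=\ell$. If $H(x)>c$, such a point is critical for
$$
H+\frac{\mu_*}{2(H(x)-c)}\,C.
$$
By (E2), $H(x)\in(c,c+\varepsilon)$ is then a critical value of $H$. If $H(x)\le c$, then $x$ is critical for $C$ and $C(x)=M$. Both cases contradict our choices.

By compactness, there is $\delta>0$ such that the band $\{|\Phi-\ell|\le2\delta\}$ contains no critical point of $\Phi$ and
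$$
\mu_*C_0<\ell-2\delta,\qquad \ell+2\delta<\varepsilon^2. \tag{5}
$$

(iii) The field $v(x)=P_{\mathcal E}(x-\nabla\Phi(x))-x$ is continuous, vanishes only at critical points, and satisfies $\langle\nabla\Phi,v\rangle\le-\|v\|^2$. Hence there are $a>0$ and $s\in(0,1]$ such that, on the compact band,
$$
\Phi(x+tv(x))\le\Phi(x)-at\qquad(0\le t\le s).
$$
Let $\chi:\mathcal E\to[0,1]$ be continuous, equal to one where $|\Phi-\ell|\le\delta$, and zero outside the band. The maps $\eta_t(x)=x+t\chi(x)v(x)$, $0\le t\le s$, preserve the convex set $\mathcal E$ and do not increase $\Phi$. They fix $g(\partial\mathbb D^q)$, because $\Phi\le\mu_*C_0$ there.

Put $\gamma=\min\{\delta,as/2\}$. The homotopy $\eta_t$ moves $\{\Phi\le\ell+\gamma\}$ into $\{\Phi\le\ell-\gamma\}$, and it does so inside $T$ by Eq. (5). Choose a reachable $\mu\in[\mu_*,\mu_*+\gamma/M]$, and put $\mu'=\mu_*-\gamma/M>0$. Since $C\ge0$,
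$$
L_\mu\subset\{\Phi\le\ell+\gamma\},\qquad \{\Phi\le\ell-\gamma\}\subset L_{\mu'}.
$$
Thus $\mu'<\mu_*$ is reachable, a contradiction.

(iv) Therefore arbitrarily small values of $\mu$ are reachable. For small $\mu$, the compact set $L_\mu$ lies in the neighborhood given by Proposition 2(i). Retracting this neighborhood moves the map into $F$ and fixes its boundary values. ∎

### 4.2. Symmetries and attainment of the infimum

**Theorem 2 (Attainment on fixed sets).** *Let $\Gamma$ be a finite $p$-group of linear maps preserving $\mathcal E$ and $H$. If $H$ has an exact control, not necessarily $\Gamma$-invariant, then $H$ attains its infimum on $\mathcal E^\Gamma$.*

*Proof.* Apply Theorem 1 with $c=\inf_{\mathcal E^\Gamma}H$. The sets $T$ and $F$ are invariant, and $\mathrm H^*(T,F;\mathbb Z/p)=0$. Proposition 2(iii) gives $\mathrm H^0(T^\Gamma,F^\Gamma;\mathbb Z/p)=0$. The set $T^\Gamma$ is nonempty by the definition of $c$. Hence $F^\Gamma$ is nonempty. ∎

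## 5. Theoretical results for matrix and tensor factorization

In this section, we classify four families of models and then treat generic measurements. We use the tensor
$$
\mathcal W=e_1\otimes e_1\otimes e_2+e_1\otimes e_2\otimes e_1+e_2\otimes e_1\otimes e_1,
$$
which has rank three and is a limit of tensors of rank two [9]. Both properties persist after taking tensor products with further copies of $e_1$.

### 5.1. Signed CP decomposition

The CP reconstruction of order $N\ge2$ is
$$
Z=\sum_{r=1}^R a_{1r}\otimes\cdots\otimes a_{Nr},\qquad a_{ir}\in\mathbb R^{n_i}. \tag{6}
$$

Stegeman [10, Corollary 3.4] derived the following statement from a conjecture on second-order conditions [10, Conjecture 3.2]. We prove it directly.

**Lemma 3.** *Let $n\ge2$. For almost every $X\in\mathbb R^{n\times n\times2}$, if $X$ has a best approximation of rank at most $n$, then $\operatorname{rank}X\le n$.*

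*Proof.* Let $Y$ be such an approximation. For every expression $Y=\sum_{r=1}^na_r\otimes b_r\otimes c_r$, optimality gives
$$
X-Y\ \perp\ \mathbb R^n\otimes b_r\otimes c_r,\qquad a_r\otimes\mathbb R^n\otimes c_r,\qquad a_r\otimes b_r\otimes\mathbb R^2. \tag{7}
$$
We show that $X=Y$.

(i) Suppose that $(a_r)$ and $(b_r)$ are bases and all $c_r\ne0$. Let $r\neq s$. If $c_r$ and $c_s$ are independent, Eq. (7) gives $X-Y\perp a_r\otimes b_s\otimes\mathbb R^2$. If they are parallel, rescale so that $c_r=c_s$ and write
$$
a_r\otimes b_r+a_s\otimes b_s=a_r\otimes(b_r+b_s)+(a_s-a_r)\otimes b_s.
$$
Applying Eq. (7) to both expressions of $Y$ gives the same orthogonality. The case $r=s$ is part of Eq. (7). These subspaces span the whole space, so $X=Y$.

(ii) We next describe the generic $(n-1)\times n\times2$ tensor. By Kronecker's normal form [22], a tensor of this size whose pencil has full row rank at every point of the complex projective line is equivalent, under real changes of bases, to the pair of slices $[I\ \,0]$, $[0\ \,I]$. This condition holds almost everywhere.

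That pair represents multiplication of polynomials of degree at most $n-2$ by polynomials of degree at most one. For any distinct reals $t_1,\dots,t_n$, Lagrange interpolation expresses it as
$$
\sum_{r=1}^n \mathrm{ev}_{t_r}\otimes\ell_r\otimes\mathrm{ev}_{t_r}, \tag{8}
$$
where $\mathrm{ev}$ denotes evaluation and $\ell_r$ are the Lagrange polynomials. For fixed $t_1$, the polynomials $\ell_1$ span all polynomials of degree at most $n-1$ as $t_2,\dots,t_n$ vary. Hence the products $\ell_1\otimes\mathrm{ev}_{t_1}$ span $\mathbb R^n\otimes\mathbb R^2$.

(iii) If (i) does not apply, we may assume by symmetry that the $a_r$ lie in a hyperplane. Here we set $a_r=0$ whenever $c_r=0$. By (ii), tensors of rank at most $n$ are dense among the tensors whose first unfolding has rank at most $n-1$. Thus $Y$ is a nearest point to $X$ in the latter set, and it is a truncated singular value decomposition of the first unfolding of $X$.

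Take $X$ Gaussian. The singular values are almost surely distinct. By orthogonal invariance, the row space of the truncation has the same law as that of a Gaussian $(n-1)\times2n$ matrix. Therefore $Y$ is almost surely equivalent to the tensor in Eq. (8). Applying the first relation of Eq. (7) to all these expressions gives $X=Y$. ∎

**Theorem 3 (Signed CP decomposition).** *Consider the signed model in Eq. (6), with all $n_i\ge2$.*

*(i) If $H_X$ has an exact control at rank $R$, then $X$ has a best approximation of rank at most $k$ for every $k\le R$.*

*(ii) The model is controllable if and only if $N=2$ or $R=1$.*

*(iii) For $N=3$, there is a nonempty open set of data with no exact control at any rank $R\ge2$.*

*(iv) Let $X\in\mathbb R^{n\times n\times2}$ have independent standard Gaussian entries. Outside an event of probability*
$$
p_n=\frac{\Gamma\big(\frac{n+1}2\big)^n}{1!\,2!\cdots(n-1)!}=\Big(\frac e4\Big)^{n^2/4}n^{O(1)},
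$$
*the tensor $X$ has rank $n+1$, and $H_X$ has no exact control at any rank $R\ge n$.*

*Proof.* (i) For $r>k$ and $i>1$, changing the signs of both $a_{1r}$ and $a_{ir}$ preserves $Z$. These maps generate a finite $2$-group. Its fixed points are the factors whose columns $r>k$ vanish, so Theorem 2 applies.

(ii) If $N\ge3$ and $R\ge2$, apply (i) to $\mathcal W\otimes e_1\otimes\cdots\otimes e_1$ with $k=2$. If $N=2$ or $R=1$, the model is a tree network, and Theorem 4(i) below applies.

(iii) The tensors without a best rank-two approximation contain a nonempty open set [9, Theorem 1.3]. Apply (i).

(iv) The rank of $X$ is $n$ with probability $p_n$ and $n+1$ with probability $1-p_n$, with the stated asymptotics [23]. Apply Lemma 3 and (i) with $k=n$. ∎

### 5.2. Signed tensor networks

Fix a connected simple graph with $N\ge2$ vertices. Each vertex $u$ carries a tensor $\mathcal G_u$. It has one free index of dimension $n_u$ and one index of dimension $r_e$ for each incident edge $e$. The map $Z$ contracts all edge indices. We write $G_u^{(e)}$ for the unfolding of $\mathcal G_u$ with $r_e$ rows.

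**Theorem 4 (Trees and cycles).** *(i) If the graph is a tree, the signed model is controllable for all dimensions.*

*(ii) If the graph has a cycle and all $n_u,r_e\ge2$, then some array $X$, independent of the $r_e$, has no exact control.*

*Proof.* (i) Take
$$
B=\tfrac14\sum_{e=uv}\big\|G_u^{(e)}G_u^{(e)\top}-G_v^{(e)}G_v^{(e)\top}\big\|^2.
$$
This has the form in Eq. (2). The generators act by $S$ and $-S$ at the two ends of an edge, where $S$ runs through an orthonormal basis of the symmetric matrices.

Suppose that $B(x)=0$ and $x\ne0$. Taking traces shows that all $\mathcal G_u$ have the same nonzero norm. Also, $G_u^{(e)}$ and $G_v^{(e)}$ have the same range for each edge $e=uv$.

Contracting a leaf $u$ into its neighbor $v$ applies $G_u^{(e)\top}$ to one index of $\mathcal G_v$. This map is injective on the common range, so the operation can be undone by a linear map on that index. The new tensor is therefore nonzero, and its unfoldings along the other edges keep their ranges. Induction gives $Z(x)\ne0$. Thus Eq. (4) holds, and Lemma 2 applies.

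(ii) Fix a cycle $O$. Let $s_{e,a}$ change the sign of slice $a$ of the index $e$ at both ends of $e$. These commuting involutions preserve $Z$. Let $\Gamma$ be generated by
$$
s_{e,a}\ \ (e\notin O,\ a\ge2),\qquad s_{e,a}\ \ (e\in O,\ a\ge3),\qquad \prod_{e\in O}s_{e,2}.
$$
At a fixed point, the slices named by the first two families vanish. The last generator also removes the entries whose two cycle indices differ. Hence the reconstructions of the fixed points are exactly
$$
\Big(\sum_{a=1}^2\bigotimes_{u\in O}g_{u,a}\Big)\otimes\bigotimes_{u\notin O}g_u,
$$
with arbitrary vectors $g_{u,a}$ and $g_u$. Let $X$ be $\mathcal W$ on three vertices of $O$, times $e_1$ at all other vertices. The infimum of $H_X$ on the fixed set is zero and is not attained. Theorem 2 completes the proof. ∎

### 5.3. Nonnegative CP decomposition with missing entries

Sign changes do not preserve the orthant, so here we apply Theorem 1 directly.

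Let $\Omega$ be a nonempty set of observed multi-indices, and put $\bar n=\sum_in_i$. Stack the columns of component $r$ into $x_r\in\mathbb R^{\bar n}_+$. For $e\in\Omega$, let $v_e\in\{0,1\}^{\bar n}$ mark the $N$ coordinates used by $e$. The observed reconstruction is
$$
Z_e(x)=\sum_{r=1}^Rz_e(x_r),\qquad z_e(y)=\prod_{j\in\operatorname{supp}v_e}y_j\qquad(e\in\Omega).
$$
Put $V=\operatorname{span}\{v_e\}$ and $\mathcal P=\operatorname{cone}\{v_e\}$, and define
$$
B_\Omega(x)=\tfrac14\sum_{r=1}^R\operatorname{dist}(x_r\circ x_r,V)^2.
$$
This has the form in Eq. (2). The generators are $\operatorname{diag}(w)$ acting on one component, where $w$ runs through an orthonormal basis of $V^\perp$.

Given $\Omega_0\subset\Omega$, we say that $I\subset\Omega_0$ *leaks* if
$$
\operatorname{supp}v_f\subset\bigcup_{e\in I}\operatorname{supp}v_e\quad\text{for some }f\in\Omega\setminus\Omega_0.
$$
A component that is positive on a leaking set is thus positive at an observed entry outside $\Omega_0$.

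**Lemma 4.** *Suppose that $\langle w,v_e\rangle\ge0$ for all $e\in\Omega$, and that $\Omega_0=\{e:\langle w,v_e\rangle=0\}$ leaks. For every $R\ge1$, there is a compact box $K$ such that $H_K$ has no exact control. For $R=1$, the infimum of $H_K$ is zero and is not attained.*

*If $\Omega_0$ consists of two indices whose vectors $v_e$ have disjoint supports, then $K$ is the single point $\mathbf 1_{\Omega_0}$.*

*Proof.* We find a sphere that cannot be contracted in $\{H_K=0\}$ but can be contracted at arbitrarily small loss. It is a deleted product of a simplex, a space familiar from Tverberg-type theorems [24].

(i) Choose an inclusion-minimal leaking set $I\subset\Omega_0$. The vectors $v_e$ are distinct and have supports of equal size, so $k=|I|\ge2$. Let $Q$ be the convex polytope of nonnegative $I\times R$ matrices whose rows sum to one. Let $\Sigma\subset Q$ consist of the matrices with a zero in every column.

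For $R=1$, the set $\Sigma$ is empty. For $R\ge2$, it is homeomorphic to the unit sphere in the $(k-1)(R-1)$-dimensional space of matrices with zero row and column sums. The homeomorphism subtracts the mean from each column and normalizes. Its inverse subtracts the minimum from each column and divides by the common row sum. Thus $\Sigma$ is not contractible.

(ii) For $p\in Q$, define $\sigma(p)\in\mathcal E$ by
$$
\sigma(p)_r=\sum_{e\in I}p_{er}^{1/N}v_e.
$$
Then $Z_e(\sigma(p))\ge\sum_rp_{er}=1$ for $e\in I$, with equality if the supports are disjoint. Define
$$
K=\{Y:\ Y_f=0\ \ (f\notin\Omega_0),\quad Y_e\in Z_e(\sigma(Q))\ \ (e\in\Omega_0)\}.
$$
This is a compact box, and it equals $\{\mathbf 1_{\Omega_0}\}$ in the case of the last assertion. Put $F=\{H_K\le0\}$.

Let $\sigma_t(p)$ be obtained by multiplying coordinate $j$ of every component of $\sigma(p)$ by $\exp(-tw_j)$. This multiplies $z_e$ by $\exp(-t\langle w,v_e\rangle)$. Hence
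$$
\max_{p\in Q}H_K(\sigma_t(p))\to0\qquad(t\to\infty). \tag{9}
$$
For $p\in\Sigma$, the support of each column is a proper subset of $I$, so it does not leak. Therefore $\sigma_t(\Sigma)\subset F$.

(iii) For $x\in F$, put $\pi(x)_{er}=z_e(x_r)/Z_e(x)$, $e\in I$. The denominators are at least one. Every column has a zero, because $I$ leaks and $Z(x)$ vanishes outside $\Omega_0$. Thus $\pi:F\to\Sigma$ is continuous.

If $R=1$, it follows that $F$ is empty, while $\inf H_K=0$ by Eq. (9). Theorem 1 then excludes an exact control.

Let $R\ge2$ and $p\in\Sigma$. The support of $p$ is contained in that of $\pi(\sigma_t(p))$, so the segment between these matrices lies in $\Sigma$. Hence $\pi\sigma_t$ is homotopic to the identity of $\Sigma$, and $\sigma_t|_\Sigma$ is not null-homotopic in $F$.

On the other hand, fix $\varepsilon>0$ and take $t$ large. By Eq. (9), this map extends over the convex set $Q$ with values in $\{H_K<\varepsilon\}$. So $F$ is not a retract of $\{H_K<\varepsilon\}$, and Theorem 1 excludes an exact control. ∎

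**Theorem 5 (Universality of balancing).** *For nonnegative CP decomposition with observation pattern $\Omega$, the following are equivalent.*

*(a) The model is controllable for some rank $R\ge1$.*

*(b) $\mathcal P=V\cap\mathbb R^{\bar n}_+$.*

*(c) $B_\Omega$ is an exact control for every rank and all data.*

*(d) The set of observed reconstructions with $R=1$ is closed.*

*Proof.* (i) Assume (b), and let $B_\Omega(x)=0$ with some $x_r\ne0$. Then $x_r\circ x_r$ is a nonzero element of $\mathcal P$, so its support contains $\operatorname{supp}v_e$ for some $e$. Hence $Z_e(x)\ge z_e(x_r)>0$. This proves Eq. (4), and Lemma 2 gives (c).

Clearly (c) implies (a). It also implies (d), since Theorem 2 with the trivial group shows that every $X$ has a nearest reconstruction.

(ii) Suppose that (b) fails, and choose $u\in(V\cap\mathbb R_+^{\bar n})\setminus\mathcal P$. The polyhedral cone $\mathcal P$ spans $V$, so $u$ violates one of its facet inequalities. Thus there is $w$ such that $\langle w,u\rangle<0$, all $\langle w,v_e\rangle\ge0$, and the vectors indexed by $\Omega_0=\{e:\langle w,v_e\rangle=0\}$ span the hyperplane $V\cap w^\perp$ of $V$.

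Choose $f\in\Omega\setminus\Omega_0$. Suppose that some $j\in\operatorname{supp}v_f$ lies in no $\operatorname{supp}v_e$ with $e\in\Omega_0$. The $j$th coordinate then vanishes on $V\cap w^\perp$ and is positive at $v_f$. On $V$ it is therefore a positive multiple of $\langle w,\cdot\rangle$, which gives $u_j<0$, a contradiction.

Hence $\Omega_0$ leaks. Lemmas 1 and 4 exclude (a). Lemma 4 with $R=1$ excludes (d), because $K$ is compact. ∎

### 5.4. Matrix completion

For $N=2$, we regard $\Omega$ as a bipartite graph on the rows and columns.

**Theorem 6 (Matrix completion).** *For any $R\ge1$, signed or nonnegative matrix completion is controllable if and only if every connected component of $\Omega$ containing an edge is complete bipartite. Otherwise, there is an array $X$ with two observed entries equal to one, and all others zero, that has no exact control at any rank.*

*Proof.* (i) Suppose that the components are complete. A vector $u\in V\cap\mathbb R_+^{\bar n}$ vanishes at isolated vertices and has equal row and column totals $s$ on each component. Where $s>0$, it equals $\sum_{i,j}(u_iu_j/s)v_{(i,j)}$. Thus Theorem 5 settles the nonnegative case.

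In the signed case, the components are one-edge tree networks in disjoint variables. Add their potentials from Theorem 4(i), and add $\frac14\|y\|^4$ for the vector $y$ of variables on which $Z$ does not depend. The sum has the form in Eq. (2) and satisfies Eq. (4).

(ii) Otherwise, take a shortest path between a nonadjacent row and column in one component. Its first four vertices give rows $i,i'$ and columns $j,j'$ with
$$
(i',j),\ (i,j),\ (i,j')\in\Omega,\qquad (i',j')\notin\Omega.
$$
Let $w$ equal $1$ on row $i$ and column $j$, $-1$ on row $i'$ and column $j'$, and $2$ elsewhere. Then $\langle w,v_e\rangle\ge0$ on $\Omega$, and $\Omega_0=\{(i,j'),(i',j)\}$ leaks into $(i,j)$. Put $X=\mathbf 1_{\Omega_0}$, which extends the $2\times2$ example in [13, 14]. Lemma 4 settles the nonnegative case.

In the signed case, the single component with coordinates $\exp(-tw_l)$ has reconstructions tending to $X$. No single component fits $X$, since nonzero entries at $(i,j')$ and $(i',j)$ force a nonzero entry at $(i,j)$. Apply Theorem 2 to the sign changes of the components $r\ge2$. ∎

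### 5.5. Generic linear measurements

We now replace $Z$ by $Y=AZ$, where $A$ is a linear map into $\mathbb R^m$. Balancing alone fails as soon as $A$ annihilates the reconstruction of a nonzero balanced point. For generic $A$, one additional term restores compactness without losing exactness.

**Theorem 7 (Generic measurements).** *Let $Z$ be homogeneous of degree $N$, and let $B$ from Eq. (2) satisfy Eq. (4). For every $m\ge1$, almost every $A$, and all sufficiently large $\kappa$, the function*
$$
C(x)=B(x)+\big[\|x\|^{2N}-\kappa\|AZ(x)\|^2\big]_+^2
$$
*is an exact control for $H=\frac12\|AZ(\cdot)-X\|^2$ for every $X\in\mathbb R^m$. Moreover, $\min(H+\mu C)=\min H$ for every $\mu>0$.*

*Proof.* (i) On each relatively open face of $\mathcal E$, the map $(A,x)\mapsto AZ(x)$ is a submersion where $Z(x)\ne0$. By parametric transversality [25], for almost every $A$, zero is a regular value of $Y$ on this part of every face. Fix such an $A$.

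Let $\Lambda$ be the set of unit vectors $x\in\mathcal E$ with $B(x)=0$ for which
$$
x+DY(x)^\top\lambda+\nu=0\quad\text{for some }\lambda\in\mathbb R^m,\ \nu\in N_{\mathcal E}(x). \tag{10}
$$
We claim that $\|Y\|$ is bounded away from zero on $\Lambda$. Otherwise, there are $x_k\in\Lambda$, with multipliers $\lambda_k,\nu_k$, such that $x_k\to x$ and $Y(x)=0$. Since $B(x)=0$ and $\|x\|=1$, Eq. (4) gives $Z(x)\ne0$. Thus $DY(x)$ is surjective on the coordinates that span the face of $x$.

For large $k$, the vector $\nu_k$ vanishes on these coordinates. Restricting Eq. (10) to them shows that $\lambda_k$ is bounded. Pairing Eq. (10) with $x_k$ now gives
$$
1=-N\langle\lambda_k,Y(x_k)\rangle\to0,
$$
a contradiction. Choose $\kappa>0$ so that $\kappa\|Y\|^2\ge1$ on $\Lambda$.

(ii) On a sublevel set of $H+C$, the loss bounds $Y$, and the last term of $C$ then bounds $x$. This proves (E1).

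Let $x$ be critical for $H+\mu C$, and put $\theta=[\|x\|^{2N}-\kappa\|Y(x)\|^2]_+$. For some $\lambda$ and $\nu\in N_{\mathcal E}(x)$,
$$
\mu\nabla B(x)+4N\mu\theta\|x\|^{2N-2}x+DY(x)^\top\lambda+\nu=0. \tag{11}
$$
Pairing with $\nabla B(x)$ and using Eq. (3) gives
$$
\|\nabla B(x)\|^2+16N\theta\|x\|^{2N-2}B(x)=0.
$$
Hence $\nabla B(x)=0$, and $B(x)=0$ by Eq. (3). If $\theta>0$, Eq. (11) and homogeneity give $x/\|x\|\in\Lambda$. Then $\kappa\|Y(x)\|^2\ge\|x\|^{2N}$, contradicting $\theta>0$. Therefore $C(x)=0$ and $\nabla C(x)=0$, which proves (E2).

(iii) By (ii), every minimizer of $H+\mu C$ lies in $\{C=0\}$. Thus $\min(H+\mu C)=\min_{\{C=0\}}H$ for all $\mu>0$. This value is at most $H(y)+\mu C(y)$ for each $y\in\mathcal E$. Letting $\mu\downarrow0$ proves the last assertion. ∎

Theorem 7 covers signed matrix, Tucker and tree models, and nonnegative matrix and CP models, at every rank. Its control is semialgebraic with locally Lipschitz gradient, so Remark 2 gives convergence to a critical point of the original sensing loss. The threshold for $\kappa$ depends on $A$ but not on $X$. The proof does not estimate it.

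## 6. Conclusion

In this paper, we determined when exact controls exist for CP models, signed tensor networks, nonnegative CP completion and matrix completion. In each classification, a quartic balancing potential works whenever any data-independent potential does. When it fails, the cause lies in the topology of the original sublevel sets and persists at every larger rank. Under generic linear measurements, exact controls exist even where balancing alone fails.

The negative results concern finite, differentiable controls on the whole feasible set, without sparsity constraints. They do not exclude barriers, and the critical points that a penalty must create may be saddle points. Nonnegative tensor networks with cycles and Tucker models with missing entries remain to be classified.
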